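\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{algorithm, algorithmicx, algpseudocode}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{coro}{Corollary}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}

\begin{document}
\title{Learn to Trim Multiparametric Quadratic Programs Without a Lipschitz Constant from an Optimal Number of Solved Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of a multiparametric quadratic program (mp-QP) is cheaper to solve if earlier solutions reveal which inequalities can be dropped. For $n_x$ parameters and $n_z$ variables, Hou and You proved that at most $n_z+i$ inequalities remain within distance $\sigma_i/\sqrt{1+\kappa^2}$ of a solved instance. Here $\sigma_i$ measures the separation of the constraints and $\kappa$ is a global Lipschitz constant of the minimizer. Their theorem assumes linearly independent active constraints, and the number of solved instances it calls for grows as $\kappa^{n_x}$. This work removes both the assumption and the dependence on $\kappa$. We show that $(7+13\rho/\sigma_i)^{n_x}$ solved instances suffice to trim every instance in a bounded parameter set to at most $i$ inequalities without changing its solution. When all parameters are feasible, $\rho^2$ is simply a bound on the optimal cost over a ball around that set. The inequalities to keep are selected in time logarithmic in $\rho/\sigma_i$, without scanning the constraints. For fixed $n_x$, the number of solved instances is optimal up to a constant factor among all rules that certify redundancy on connected sets. Finally, for model predictive control we give an online rule that needs no problem constants and attains a bound of the same order along arbitrary trajectories.
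\end{abstract}

\section{Introduction}

This work studies strictly convex quadratic programs whose linear cost and right-hand side are affine in a parameter vector. Such a multiparametric quadratic program (mp-QP) is solved at every sampling instant in linear model predictive control (MPC) \cite{bemporad2002,rawlings2017}. Each solution is determined by at most $n_z$ inequalities, where $n_z$ is the number of variables. The problem may contain far more, and it then pays to trim it before calling a solver.

Hou and You \cite{hou2024} proposed to learn the trimming from solved instances. They enclose the new minimizer in a ball around an old one, whose radius is proportional to a global Lipschitz constant (GLC) $\kappa$. Their main performance guarantee \cite[Theorem 3]{hou2024} holds under the linear independence constraint qualification (LICQ). It leaves at most $n_z+i$ inequalities when the two parameters are within $\sigma_i/\sqrt{1+\kappa^2}$ of each other. Here $\sigma_i$ is the largest radius such that no feasible point has more than $i$ constraints closer than that radius. To obtain this guarantee on a ball of radius $R$ in $\mathbb{R}^{n_x}$, one needs on the order of
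\begin{equation}\label{oldcount}
\big(R\sqrt{1+\kappa^2}/\sigma_i\big)^{n_x}
\end{equation}
solved instances.

The constant $\kappa$ limits this result in two ways. It is obtained from mixed integer programs, and computing the Lipschitz constant of an mp-QP has since been proved APX-hard, even for a scalar parameter \cite{li2026}. Moreover, one pair of nearly parallel constraints can make it arbitrarily large. How many solved instances are really needed, and must their number depend on $\kappa$?

We answer both questions by working with the optimal cost, which is convex in the parameter once a quadratic term is added. Wherever the minimizer moves quickly, the slope of the optimal cost increases quickly, so a bound $\Lambda$ on the slope limits the total movement. Let $\rho=\sqrt{\Lambda R}$. Our main result, Theorem \ref{thm:table}, replaces \eqref{oldcount} by
\begin{equation}\label{newcount}
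(7+13\rho/s_i)^{n_x},
\end{equation}
where $s_i\ge\sigma_i$ measures the separation at optimal solutions only. It keeps at most $i$ inequalities and does not assume LICQ. If every parameter is feasible, as in \cite[Theorem 3]{hou2024}, then $\rho^2$ can be any bound on the optimal cost over the ball of radius $2R$. Such a bound is found by solving $n_x+1$ ordinary QPs.

Then, we show that the order of \eqref{newcount} cannot be improved for fixed $n_x$ (Theorem \ref{thm:lower}). The lower bound applies to every rule in which a solved instance certifies the redundancy of a constraint on a connected set of parameters. This includes our rules, those of \cite{hou2024}, and the regions of explicit MPC.

We also treat the closed loop, where the solved instances cannot be chosen. The guarantee of \cite[Theorem 4]{hou2024} requires the state to converge. We bound the total number of untrimmed solves along \emph{any} trajectory in the parameter set by $(1+3\rho/s_i)^{n_x}$ (Theorem \ref{thm:mpc}). This rule uses none of $\kappa$, $\Lambda$ and $s_i$.

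Several ingredients come from earlier work. Enclosing a minimizer by means of cost values underlies constraint removal in MPC \cite{jost2015,nouwens2023} and safe screening \cite{ndiaye2017}, which has recently been combined with learned dual predictions \cite{kim2026}. Keeping the nearest constraints is a known working-set strategy \cite{johnson2015}, and partial enumeration \cite{pannocchia2007} maintains a table of active sets online. Approximate solution maps are built from solved instances in \cite{bemporad2006,jones2010,mairal2012,zuliani2026}. Our sampling coordinates are those of Minty \cite{minty1962}, and we use them as in the approximation of convex bodies by Dudley \cite{dudley1974} and Bronshtein and Ivanov \cite{bronshtein1975}. The packing argument for the online rule is of the kind used for adaptive polyhedral approximation \cite{kamenev1992}. The lower bound uses repeated folding, as do \cite{klee1972,li2026}. What is new, to the best of our knowledge, is an exact trimming guarantee whose data requirement is free of $\kappa$, together with its fast lookup and the matching lower bound.

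Section \ref{sec:problem} states the problem and the theorem to be improved. Section \ref{sec:method} develops the trimming rules, and Section \ref{sec:analysis} proves the upper and lower bounds. Section \ref{sec:mpc} treats MPC. Section \ref{sec:example} compares the two approaches on an example, and Section \ref{sec:conclusion} concludes.

\textbf{Notation.} We write $\mathbb{N}_{[a,b]}$ for the integers from $a$ to $b$, $A_j$ for row $j$ of $A$, and $\mathrm{col}(x,z)$ for a stacked vector. Norms are Euclidean, and $\mathcal{B}(c,r)$ is the closed ball with center $c$ and radius $r$. Operation counts refer to exact real arithmetic, including square roots and rounding.

\section{Problem formulation and objective}\label{sec:problem}

Consider the mp-QP
\begin{equation}\label{qp}
\text{QP}(x):\quad \min_z\ \tfrac12 z^THz+x^TFz\quad\text{s.t.}\quad Gz\le Sx+w,
\end{equation}
with $x\in\mathbb{R}^{n_x}$, $z\in\mathbb{R}^{n_z}$, $w\in\mathbb{R}^{n_c}$ and $H\succ0$. Let $\mathcal{F}$ be the polyhedron of feasible parameters. On $\mathcal{F}$, the minimizer $z^*(x)$ is continuous and affine on finitely many polyhedral pieces \cite{bemporad2002}. Its active set is denoted by $\mathbb{A}(x)$. The instances to be trimmed have parameters in a nonempty convex set $\mathcal{X}\subseteq\mathcal{F}\cap\mathcal{B}(0,R)$, where $R>0$.

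For $\mathbb{I}\subseteq\mathbb{N}_{[1,n_c]}$, let $z^*(x,\mathbb{I})$ be the minimizer when only the constraints in $\mathbb{I}$ are imposed.

\begin{definition}[Exact index set]
The set $\mathbb{I}$ is \emph{exact} at $x\in\mathcal{F}$ if $z^*(x,\mathbb{I})=z^*(x)$. A constraint is \emph{redundant} at $x$ if the set of all other constraints is exact.
\end{definition}

The active set is exact, and so is every superset of an exact set.

As in \cite{hou2024}, we lift the problem by setting $v=\mathrm{col}(x,z)$, $D=[-S,G]$ and $\mathcal{V}=\{v\mid Dv\le w\}$. Zero rows of $D$ are discarded. Put $v^*(x)=\mathrm{col}(x,z^*(x))$, and let
\[
d_j(v)=(w_j-D_jv)/\|D_j\|
\]
be the signed distance to constraint $j$. It is a $1$-Lipschitz function of $v$. Fix a budget $i\in\mathbb{N}_{[0,n_c-1]}$, let $r_i(v)$ be the $(i+1)$-th smallest of these distances, and define
\begin{equation}\label{sep}
\sigma_i=\inf_{v\in\mathcal{V}}r_i(v),\qquad s_i=\inf_{x\in\mathcal{F}}r_i(v^*(x)).
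\end{equation}
The ball $\mathcal{B}(v,r)$ satisfies constraint $j$ exactly when $r\le d_j(v)$. Hence $\sigma_i$ is the constant of \cite[Lemma 6]{hou2024}.

A GLC $\kappa$ is a common Lipschitz constant of all the maps $z^*(\cdot,\mathbb{I})$. Given a solved QP($\widehat x$), the rule of \cite{hou2024} drops $j\notin\mathbb{A}(\widehat x)$ when
\begin{equation}\label{oldrule}
\kappa\|G_j\|\,\|x-\widehat x\|\le w_j+S_jx-G_jz^*(\widehat x).
\end{equation}
The remaining set $\mathbb{I}(x)$ is exact. Suppose that LICQ holds, i.e., the active rows of $G$ are linearly independent for every $x\in\mathbb{R}^{n_x}$, which presupposes $\mathcal{F}=\mathbb{R}^{n_x}$. Then \cite[Theorem 3]{hou2024} states that
\begin{equation}\label{oldthm}
\|x-\widehat x\|\le\frac{\sigma_i}{\sqrt{1+\kappa^2}}\quad\Longrightarrow\quad|\mathbb{I}(x)|\le n_z+i.
\end{equation}

Our objective is to find an exact set of at most $i$ constraints for every $x\in\mathcal{X}$, from as few solved instances as possible. We work under the following condition.

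\begin{assumption}\label{ass}
$|\mathbb{A}(x)|\le i$ for every $x\in\mathcal{F}$.
\end{assumption}

\begin{lemma}\label{lem:sep}
It holds that $s_i\ge\sigma_i$, and Assumption \ref{ass} is equivalent to $s_i>0$. Moreover, $\sigma_i=0$ for $i<\mathrm{rank}\,D$.
\end{lemma}
\begin{pf}
The first claim follows from \eqref{sep}. The function $r_i(v^*(x))$ is nonnegative and affine on finitely many closed polyhedra, so it attains its infimum. It is positive exactly where $|\mathbb{A}(x)|\le i$. Finally, at least $\mathrm{rank}\,D$ constraints are active on a minimal face of $\mathcal{V}$.
\end{pf}

Thus Assumption \ref{ass} holds whenever \eqref{oldthm} applies to some $x\ne\widehat x$. Under LICQ it holds already for $i=n_z$. In contrast, if $\mathcal{V}$ has a vertex, \eqref{oldthm} cannot give a bound below $2n_z+n_x$ for $x\ne\widehat x$.

\section{Reliably learn to trim mp-QP via the optimal cost}\label{sec:method}

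In this section, we first relate the movement of the minimizer to the slope of the optimal cost. Then, we turn one solved instance into a certificate. Finally, we show where to place several instances and how to choose among them.

\subsection{The optimal cost and its slopes}\label{sec:slopes}

No minimizer changes if the cost is multiplied by a positive number or if a term $\frac12x^TYx$ is added. We may therefore take the cost to be
\begin{equation}\label{cost}
J(v)=\tfrac12v^TWv,\qquad W=\begin{bmatrix}Y&F\\F^T&H\end{bmatrix}\succeq I.
\end{equation}
For example, scale until $H\succ I$ and set $Y=I+F(H-I)^{-1}F^T$. Let $J^*(x)$ and $J^*(x,\mathbb{I})$ be the optimal values of $J$ in the full and trimmed problems. The function $J^*$ is convex and nonnegative on $\mathcal{F}$.

The Karush--Kuhn--Tucker (KKT) conditions of QP($x$) can be written as
\begin{equation}\label{kkt}
\begin{gathered}
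Wv+D^T\lambda=\mathrm{col}(g,0),\\
v\in\mathcal{V},\quad\lambda\ge0,\quad\lambda^T(w-Dv)=0,
\end{gathered}
\end{equation}
where the first block row merely defines $g=Yx+Fz-S^T\lambda$. We call $g$ a \emph{slope} at $x$, and the pair $(v,g)$ a \emph{solved instance}. A slope is \emph{basic} if it comes from a multiplier whose support indexes linearly independent rows of $G$. By Carath\'eodory's theorem, a basic slope exists at every $x\in\mathcal{F}$.

\begin{definition}[Slope bound]
A number $\Lambda>0$ is a \emph{slope bound} if $\|g\|\le\Lambda$ for every basic slope at every $x\in\mathcal{X}$. Given $\Lambda$, we set $\rho=\sqrt{\Lambda R}$ and $a=\sqrt{\Lambda/R}$.
\end{definition}

Section \ref{sec:compute} shows that a slope bound always exists and how to obtain one. We will repeatedly use the following standard consequence of strong convexity.

\begin{lemma}\label{lem:growth}
Let $(\widehat v,\widehat g)$ be a solved instance with parameter $\widehat x$. If $v=\mathrm{col}(x,z)$ satisfies the constraints in $\mathbb{A}(\widehat x)$, then
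\begin{equation}\label{growth}
J(v)\ge J(\widehat v)+\widehat g^T(x-\widehat x)+\tfrac12\|v-\widehat v\|^2.
\end{equation}
If $(v,g)$ is also a solved instance, then
\begin{align}
\|v-\widehat v\|^2&\le(g-\widehat g)^T(x-\widehat x),\label{mono}\\
J(v)-J(\widehat v)-\widehat g^T(x-\widehat x)&\le(g-\widehat g)^T(x-\widehat x).\label{gap}
\end{align}
\end{lemma}
\begin{pf}
Since $W\succeq I$, we have
\[
J(v)-J(\widehat v)\ge(W\widehat v)^T(v-\widehat v)+\tfrac12\|v-\widehat v\|^2.
\]
By \eqref{kkt}, $(W\widehat v)^T(v-\widehat v)=\widehat g^T(x-\widehat x)+\widehat\lambda^T(w-Dv)$. The last term is nonnegative because $\widehat\lambda$ is supported on $\mathbb{A}(\widehat x)$, which proves \eqref{growth}. Exchanging the two instances in \eqref{growth} gives \eqref{gap}, and adding the two versions gives \eqref{mono}.
\end{pf}

\subsection{Trim mp-QP from a solved instance}

Algorithm \ref{alg:one} keeps the constraints nearest to the solved instance. It also returns an affine function $L$ that describes where this choice is safe.

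\begin{algorithm}[t]
\caption{Learn a certificate from a solved instance}\label{alg:one}
\begin{algorithmic}[1]
\Require a budget $i$ and a solved instance $(\widehat v,\widehat g)$
\Ensure a certificate $(\mathbb{I},L)$ with radius $r$
\State Set $r=r_i(\widehat v)$ and $\mathbb{I}=\{j\mid d_j(\widehat v)<r\}$.
\State Set $L(x)=J(\widehat v)+\widehat g^T(x-\widehat x)+r^2/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:safe}
Under Assumption \ref{ass}, Algorithm \ref{alg:one} gives $|\mathbb{I}|\le i$. For every $x\in\mathcal{F}$,
\begin{equation}\label{valid}
J^*(x)<L(x)\quad\Longleftrightarrow\quad J^*(x,\mathbb{I})<L(x).
\end{equation}
If these inequalities hold, then $\|v^*(x)-\widehat v\|<r$ and $\mathbb{A}(x)\subseteq\mathbb{I}$, so $\mathbb{I}$ is exact at $x$.
\end{theorem}
\begin{pf}
The bound on $|\mathbb{I}|$ follows from the definition of $r_i$, and the forward implication from $J^*(x,\mathbb{I})\le J^*(x)$. Suppose that $J^*(x,\mathbb{I})<L(x)$, and let $v=\mathrm{col}(x,z^*(x,\mathbb{I}))$. As $r\ge s_i>0$, we have $\mathbb{A}(\widehat x)\subseteq\mathbb{I}$. Hence \eqref{growth} applies and yields $\|v-\widehat v\|<r$. It follows that $d_j(v)>0$ for all $j\notin\mathbb{I}$. Thus $v$ is feasible for the full problem and equals $v^*(x)$, which proves the remaining claims.
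\end{pf}

We call a certificate \emph{valid} at $x$ if the inequalities in \eqref{valid} hold. The parameters at which it is valid form a convex set. By \eqref{gap}, a sufficient condition for validity is that some slope $g$ at $x$ satisfies
\begin{equation}\label{suff}
(g-\widehat g)^T(x-\widehat x)<r^2/2.
\end{equation}

\begin{remark}[Choosing among certificates]\label{rem:select}
If a collection contains a certificate that is valid at $x$, then the one with the largest $L(x)$ is valid. It can thus be selected without knowing $J^*(x)$. The index sets of several valid certificates may also be intersected, since each contains $\mathbb{A}(x)$. The corresponding step in \cite[Theorem 2]{hou2024} requires LICQ.
\end{remark}

\subsection{Trim mp-QP from a table of solved instances}

A uniform grid of parameters must be fine enough for the steepest part of $z^*$. We avoid this by placing the grid on the \emph{labels}
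\begin{equation}\label{label}
y=\tfrac12(ax+g/a)
\end{equation}
of the solved instances. This is Minty's parametrization \cite{minty1962} of the monotone relation between $x$ and $g$.

\begin{lemma}\label{lem:label}
Labels have the following properties.
\begin{enumerate}[(a)]
\item An instance with $x\in\mathcal{X}$ and a basic slope has $\|y\|\le\rho$.
\item Any two solved instances satisfy
\[
(g-\widehat g)^T(x-\widehat x)\le\|y-\widehat y\|^2.
\]
\item For any $\widehat y\in\mathbb{R}^{n_x}$, let $\widehat v$ solve the strictly convex QP
\begin{equation}\label{prox}
\min_{v=\mathrm{col}(x,z)\in\mathcal{V}}\ J(v)+\tfrac12\|ax-2\widehat y\|^2,
\end{equation}
and put $\widehat g=2a\widehat y-a^2\widehat x$. Then $(\widehat v,\widehat g)$ is a solved instance with label $\widehat y$.
\end{enumerate}
\end{lemma}
\begin{pf}
Part (a) follows from $aR=\Lambda/a=\rho$. Part (b) is the inequality $p_1^Tp_2\le\|(p_1+p_2)/2\|^2$ for $p_1=a(x-\widehat x)$ and $p_2=(g-\widehat g)/a$. For (c), the KKT conditions of \eqref{prox} are \eqref{kkt} with $g=\widehat g$.
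\end{pf}

By (b) and \eqref{mono}, the solution is a $1$-Lipschitz function of its label, however large $\kappa$ is. The label of a new instance is unknown until the instance is solved. Nevertheless, each table entry supplies a cutting plane for it, which lets Algorithm \ref{alg:table} search the table by the ellipsoid method.

\begin{algorithm}[t]
\caption{Trim from a table of solved instances}\label{alg:table}
\begin{algorithmic}[1]
\Require a budget $i$, the radius $R$ and a slope bound $\Lambda$
\Statex \textbf{Offline}
\State Set $h=\rho$.
\State Tile $\mathbb{R}^{n_x}$ by cubes of half-diagonal $h$. For the center $\widehat y$ of each cube meeting $\mathcal{B}(0,\rho)$, solve \eqref{prox} and store $\widehat x$ with the certificate of Algorithm \ref{alg:one}.\label{step:tile}
\State If some radius is below $3h$, discard the table, halve $h$ and return to Step \ref{step:tile}.
\Statex \textbf{Online}, given $x\in\mathcal{X}$
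\State Set $\mathcal{E}=\mathcal{B}(0,\rho)$ and $T=\lfloor2n_x(n_x+1)\ln(2\rho/h)\rfloor+1$.
\For{$T$ steps}
\State Let $c$ be the center of $\mathcal{E}$.
\State If $\|c\|>\rho$, set $e=-c$. Otherwise visit a cube containing $c$ and set $e=x-\widehat x$.
\State If $e=0$, leave the loop.
\State Replace $\mathcal{E}$ by the smallest ellipsoid containing $\{y'\in\mathcal{E}\mid e^T(y'-c)\ge0\}$.
\EndFor
\State Return the index set of the visited certificate with the largest $L(x)$.
\end{algorithmic}
\end{algorithm}

\section{Performance analysis of Algorithms \ref{alg:one} and \ref{alg:table}}\label{sec:analysis}

In this section, we explain how to obtain a slope bound. Then, we prove the guarantees for one instance and for the table, and show that the size of the table is optimal.

\subsection{Computation of a slope bound}\label{sec:compute}

\begin{lemma}\label{lem:slope}
A slope bound always exists. If $\mathcal{X}+\mathcal{B}(0,\delta)\subseteq\mathcal{F}$ and $J^*\le\overline J$ on this set, where $\delta,\overline J>0$, then $\Lambda=\overline J/\delta$ is one.
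\end{lemma}
\begin{pf}
Fix a set of linearly independent rows of $G$ as the support of $\lambda$. The equations in \eqref{kkt} then determine $z$, $\lambda$ and $g$ as affine functions of $x$. There are finitely many supports and $\mathcal{X}$ is bounded, which proves existence. For a slope $g\ne0$ at $x\in\mathcal{X}$, \eqref{growth} gives $\overline J\ge J^*(x+\delta g/\|g\|)\ge\delta\|g\|$.
\end{pf}

\begin{remark}\label{rem:rho}
If $\mathcal{F}=\mathbb{R}^{n_x}$, take $\delta=R$. Then $\rho^2=\overline J$ for any bound $\overline J$ on $J^*$ over $\mathcal{B}(0,2R)$. By convexity, the largest optimal cost at the $n_x+1$ vertices of a simplex containing this ball is such a bound. A tighter enclosing polytope can be used to reduce it. No mixed integer program is needed, since Algorithm \ref{alg:table} uses neither $\sigma_i$ nor $s_i$.
\end{remark}

\subsection{Performance evaluation of Algorithm \ref{alg:one}}

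We start with the direct counterpart of \eqref{oldthm}.

\begin{theorem}\label{thm:one}
Suppose that Assumption \ref{ass} holds, and let $\kappa$ be any Lipschitz constant of $z^*$ on $\mathcal{X}$. If $x,\widehat x\in\mathcal{X}$ and
\begin{equation}\label{dist}
\|x-\widehat x\|\le\max\left\{\frac{s_i}{\sqrt{1+\kappa^2}},\ \frac{s_i^2}{2\Lambda}\right\},
\end{equation}
then the set $\mathbb{I}$ of Algorithm \ref{alg:one} is exact at $x$, and $|\mathbb{I}|\le i$.
\end{theorem}
\begin{pf}
The definition of $\kappa$, together with \eqref{mono} for basic slopes at both points, gives
\[
\|v^*(x)-\widehat v\|^2\le\min\{(1+\kappa^2)\|x-\widehat x\|^2,\ 2\Lambda\|x-\widehat x\|\}.
\]
If \eqref{dist} is strict, then $\|v^*(x)-\widehat v\|<s_i\le r$, and hence $\mathbb{A}(x)\subseteq\mathbb{I}$. The case of equality follows from the continuity of $z^*$ and $z^*(\cdot,\mathbb{I})$ along the segment from $\widehat x$ to $x$.
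\end{pf}

The first term in \eqref{dist} comes from the argument of \cite{hou2024}, with the active constraints counted only once. The second term stays positive as $\kappa\to\infty$. With a uniform grid of parameters, it would call for on the order of $(\rho/s_i)^{2n_x}$ solved instances. The grid of labels halves this exponent.

\subsection{Performance evaluation of Algorithm \ref{alg:table}}

We can now state the main result.

\begin{theorem}\label{thm:table}
Suppose that Assumption \ref{ass} holds, and let
\[
\overline q=(7+13\rho/s_i)^{n_x}.
\]
\begin{enumerate}[(a)]
\item The offline stage of Algorithm \ref{alg:table} solves at most $4\overline q$ problems of the form \eqref{prox} and stores at most $\overline q$ certificates.
\item For every $x\in\mathcal{X}$, the online stage returns a set $\mathbb{I}(x)$ with
\[
|\mathbb{I}(x)|\le i\quad\text{and}\quad z^*(x,\mathbb{I}(x))=z^*(x).
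\]
\item The set is selected with $O(n_x^4\log(2+\rho/s_i))$ operations and table accesses.
\end{enumerate}
\end{theorem}
\begin{pf}
(a) The cubes have side $2h/\sqrt{n_x}$, and those meeting $\mathcal{B}(0,\rho)$ lie in $\mathcal{B}(0,\rho+2h)$. The unit ball has volume at most $(2\pi\mathrm{e}/n_x)^{n_x/2}$. Since $\sqrt{\pi\mathrm{e}/2}<2.07$, the number of these cubes is at most
\begin{equation}\label{cubes}
\big(2.07(\rho/h+2)\big)^{n_x}.
\end{equation}
Every radius is at least $s_i$. Hence the halving stops, either with $h=\rho$ or with $h>s_i/6$. In both cases \eqref{cubes} is at most $\overline q$. Each halving multiplies \eqref{cubes} by at least $4/3$, so the sum over all rounds is at most $4\overline q$.

(b) By Theorem \ref{thm:safe} and Remark \ref{rem:select}, it suffices to show that some visited certificate is valid at $x$. This is clear if $e=0$ at some step, so suppose that all $T$ steps are completed. Let $g$ be a basic slope at $x$ and $y$ its label. By Lemma \ref{lem:label}(a), the ball
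\[
\mathcal{K}=(1-\epsilon)y+\epsilon\,\mathcal{B}(0,\rho),\qquad\epsilon=h/(2\rho),
\]
lies in $\mathcal{B}(0,\rho)\cap\mathcal{B}(y,h)$.

Each step multiplies the volume of $\mathcal{E}$ by at most $\exp(-1/(2n_x+2))$ \cite[Chapter 3]{gls1988}. For $n_x=1$, the step is a bisection. After $T$ steps, $\mathcal{E}$ has smaller volume than $\mathcal{K}$. Hence at some step there is $y'\in\mathcal{K}$ with $e^T(y'-c)<0$. The cuts made when $\|c\|>\rho$ retain all of $\mathcal{B}(0,\rho)$, so this step visits a cube. Its center $\widehat y$ satisfies $\|c-\widehat y\|\le h$, and $e=x-\widehat x$. Therefore
\[
e^T(y-\widehat y)=e^T(y-y')+e^T(y'-c)+e^T(c-\widehat y)\le2h\|e\|.
\]
By \eqref{label}, $g-\widehat g=2a(y-\widehat y)-a^2e$. Using $r\ge3h$, we obtain
\[
(g-\widehat g)^Te\le4ah\|e\|-a^2\|e\|^2\le4h^2<r^2/2.
\]
This is the sufficient condition \eqref{suff}.

(c) A step takes $O(n_x^2)$ operations and at most one table access. Moreover, $\rho/h\le\max\{1,6\rho/s_i\}$, which bounds $T$.
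\end{pf}

In particular, under LICQ every instance in $\mathcal{X}$ can be trimmed to at most $n_z$ constraints. If $\kappa$ is known and $R\sqrt{1+\kappa^2}<\rho$, one may instead use Theorem \ref{thm:one} with a uniform grid of parameters. The smaller of the orders \eqref{oldcount} and \eqref{newcount} is therefore always available.

\begin{remark}[Dropping Assumption \ref{ass}]
For an arbitrary mp-QP, choose any $s>0$ and set $r=s$ in Algorithm \ref{alg:one}. The proofs of Theorems \ref{thm:safe} and \ref{thm:table} remain valid with $s$ in place of $s_i$, apart from the cardinality bound. Since $\|v^*(x)-\widehat v\|<s$, that bound is replaced by
\[
\mathbb{A}(x)\subseteq\mathbb{I}(x)\subseteq\{j\mid d_j(v^*(x))<2s\}.
\]
\end{remark}

\subsection{On the optimality of the number of solved instances}

A lower bound needs some restriction on the rule, since otherwise the rule could simply solve QP($x$). We require only that what is learned from one instance applies on a connected set.

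\begin{definition}[Local rule]\label{def:local}
A \emph{local rule} with $q$ solved instances assigns to each instance and each constraint $j$ a connected, possibly empty, subset of $\mathcal{X}$ on which $j$ is redundant. At each $x\in\mathcal{X}$ it returns an exact set $\mathbb{I}(x)$, and it omits $j$ only if $x$ lies in one of the $q$ sets assigned to $j$.
\end{definition}

The assigned sets may depend on the problem data in any way. Algorithms 1 and 2 of \cite{hou2024} are local rules whenever they are exact, because \eqref{oldrule} defines a convex set of parameters. So is Algorithm \ref{alg:table}, and so is a table of $q$ critical regions.

\begin{theorem}\label{thm:lower}
Let $n_x,m\ge1$ and $p\ge0$ be integers, and put $P=2(3n_x+2+p)$. There are an mp-QP with $W=I$, $\mathcal{F}=\mathbb{R}^{n_x}$ and $n_z=mn_x+2$, a box $\mathcal{X}$ and a slope bound such that the following hold for $i=n_z+3n_x$.
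\begin{enumerate}[(a)]
\item $\sigma_i>0$ and $\rho/\sigma_i\le45\sqrt{n_x}\,P^2\,2^m$.
\item Every local rule with $|\mathbb{I}(x)|\le i+p$ on $\mathcal{X}$ has
\[
q\ge2^{mn_x-1}\ge\frac12\left(\frac{\rho}{45\sqrt{n_x}\,P^2\sigma_i}\right)^{n_x}.
\]
\item Every family of index sets of size at most $i+p$ that contains an exact set for each $x\in\mathcal{X}$ has at least $2^{mn_x-P/2}$ members.
\end{enumerate}
\end{theorem}
\begin{pf}
See Appendix \ref{app:lower}.
\end{pf}

Take $p=0$ and let $m$ grow. Since $s_i\ge\sigma_i$, Theorem \ref{thm:table} is optimal up to a factor that depends only on $n_x$. By (c), this remains true for tables of index sets with an arbitrary selection procedure. Taking $p=n_z$ shows that the larger budget $n_z+i$ of \eqref{oldthm} can save a local rule at most a factor polylogarithmic in $q$ in the worst case.

\section{Application to the linear quadratic MPC}\label{sec:mpc}

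In this section, the solved instances are those met in closed loop. We first put MPC in the form \eqref{cost}, and then bound the number of untrimmed solves.

\subsection{The linear quadratic MPC}

Consider the model $x_{t+1}=Ax_t+Bu_t$ with polyhedral state, input and terminal constraints, and the cost
\[
\sum_{t=0}^{N-1}\big(x_t^TQ_xx_t+u_t^TQ_uu_t\big)+x_N^TQ_Nx_N
\]
with positive definite weights. Eliminating the predicted states gives \eqref{qp}, where $x$ is the current state and $z$ is the input sequence \cite{bemporad2002}. Let $\omega$ be the smallest of the eigenvalues of $Q_x$ and $Q_u$. The cost is at least $\omega\|v\|^2$, so dividing it by $2\omega$ gives \eqref{cost}.

Thus $\overline J$ in Lemma \ref{lem:slope} is a bound on the scaled MPC value function. With the usual terminal conditions, increasing $N$ does not shrink $\mathcal{F}$ or increase $J^*$ \cite[Chapter 2]{rawlings2017}. The resulting value of $\rho$ then serves for all longer horizons, although $s_i$ may change.

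\subsection{Adaptively trim mp-QP instances along any trajectory}

The right-hand inequality in \eqref{valid} can be checked with one scalar comparison after the trimmed problem is solved. Algorithm \ref{alg:mpc} uses this check in place of any prior constant. We call a timestep at which the check fails a \emph{miss}.

\begin{algorithm}[t]
\caption{Adaptively trim MPC without problem constants}\label{alg:mpc}
\begin{algorithmic}[1]
\Require a budget $i$ and a library holding one certificate
\For{$k=0,1,2,\ldots$}
\State Measure $x_k$ and select the certificate $(\mathbb{I},L)$ in the library with the largest $L(x_k)$.
\State Solve QP($x_k$) with the constraints in $\mathbb{I}$ only.
\If{$J^*(x_k,\mathbb{I})\ge L(x_k)$}
\State Solve the full QP($x_k$), take a basic slope, and add its certificate to the library.
\EndIf
\State Apply the first input of the last computed solution.
\EndFor
\end{algorithmic}
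\end{algorithm}

\begin{theorem}\label{thm:mpc}
Suppose that Assumption \ref{ass} holds, and let $\{x_k\}$ be any sequence in $\mathcal{X}$. Algorithm \ref{alg:mpc} computes $z^*(x_k)$ at every timestep. Except at a miss, it solves a single QP with at most $i$ constraints. Moreover, the following hold.
\begin{enumerate}[(a)]
\item There are at most $(1+3\rho/s_i)^{n_x}$ misses in total.
\item Let $\mathcal{X}=[-R_0,R_0]^{n_x}$ with $R_0>0$, and let $J^*\le\overline J$ on $\mathcal{X}$. With $K=\lceil\log_2(1+\Lambda R_0/\overline J)\rceil$, the number of misses is also at most
\[
(2K+2)^{n_x}\Big(1+2\sqrt{n_x\overline J}\big/s_i\Big)^{n_x}.
\]
\item Let $0\in\mathcal{X}$ and $w\ge0$, and let the initial certificate come from $(\widehat v,\widehat g)=(0,0)$. If $\|x_k\|\le c\|x_0\|\beta^k$ with $c>0$, $\beta\in(0,1)$ and $x_0\ne0$, then no miss occurs for
\[
k>\log_\beta\frac{s_i^2}{2\Lambda c\|x_0\|}.
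\]
\end{enumerate}
\end{theorem}
\begin{pf}
See Appendix \ref{app:mpc}.
\end{pf}

Part (a) allows persistent disturbances, as well as changing references that are included in the parameter. Part (b) matters when the box touches the boundary of $\mathcal{F}$, where $\Lambda$ can be very large. It shows that the dependence on $\Lambda$ is then only polylogarithmic. Part (c) is the counterpart of \cite[Theorem 4(a)]{hou2024} without $\kappa$ or LICQ.

\begin{remark}[Constraint-free steps]
One may first apply the well-known test of whether $-H^{-1}F^Tx_k$ is feasible. This returns the empty index set whenever that set is exact, and hence no later than \cite[Theorem 4(b)]{hou2024}. Theorem \ref{thm:mpc} continues to apply to the other timesteps.
\end{remark}

\subsection{Learn a certified library offline}

The same procedure can be run offline until no miss is possible. This gives a guarantee before the trimmed problem is solved, even when $\Lambda$ is unknown.

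\begin{coro}\label{cor:offline}
Let Assumption \ref{ass} hold and let $\mathcal{X}$ be a polytope. Without knowing $\kappa$, $\Lambda$ or $s_i$, one can construct a library in which the certificate with the largest $L(x)$ is valid at every $x\in\mathcal{X}$. The number of certificates added to the initial one obeys the bound of Theorem \ref{thm:mpc}(a), and that of Theorem \ref{thm:mpc}(b) when it applies.
\end{coro}
\begin{pf}
Each certificate maximizes $L(x)$ on a possibly empty polytope in $\mathcal{X}$. If it is valid at the vertices of this polytope, it is valid throughout by convexity. As long as some vertex fails the test, feed that vertex to Algorithm \ref{alg:mpc}. By \eqref{valid} this causes a miss, so Theorem \ref{thm:mpc} bounds the number of repetitions.
\end{pf}

The vertex tests require further offline solves. Unlike Theorem \ref{thm:table}, the corollary therefore bounds only the number of stored instances.

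\section{An analytical example}\label{sec:example}

The following example shows that the gap between \eqref{oldcount} and \eqref{newcount} reflects the rules themselves, and not only their analyses. Let $0<\eta\le1/4$, $\mathcal{X}=[-1,1]$ and $J=(x^2+z_1^2+z_2^2)/2$, with the three constraints
\[
z_1\ge1+x+\eta z_2,\qquad z_1\ge1-x-\eta z_2,\qquad z_2\le1.
\]

\textbf{The proposed rule.} The point $z=(1+|x|,0)$ is feasible. Hence $z_1^*\le1+|x|$, and Remark \ref{rem:rho} allows $\rho^2=13/2$. The KKT conditions give $|z_2^*|\le\eta z_1^*$. For $|x|\le1$, the third constraint is therefore at distance at least $1/2$. For $|x|>1$, the slacks of the first two differ by $2|x+\eta z_2^*|\ge7/4$, and their rows in $D$ have norm below $3/2$. Thus $s_2\ge1/2$. By Theorem \ref{thm:table}, at most $73$ stored instances trim every QP($x$) with $x\in\mathcal{X}$ to at most two constraints, for every $\eta$.

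\textbf{The rule of \cite{hou2024}.} LICQ holds, because at most two constraints are active and any two rows of $G$ are independent. For $|x|\le\eta^2$ the solution is $(1,-x/\eta)$, so every GLC is at least $1/\eta$. For $x,\widehat x\in\mathcal{X}$, the right-hand side of \eqref{oldrule} is less than $3$, while $\|G_j\|\ge1$. Hence nothing is removed unless $|x-\widehat x|\le3\eta$. Removing even one constraint at every $x\in\mathcal{X}$ takes at least $1/(3\eta)$ instances solved in $\mathcal{X}$. For $\eta=2^{-b}$, this number is exponential in the bit length of the data.

\section{Conclusion}\label{sec:conclusion}

We have shown that exact trimming of mp-QP from solved instances needs neither a Lipschitz constant of the minimizer nor LICQ. For fixed $n_x$, on the order of $(\rho/s_i)^{n_x}$ solved instances suffice to leave at most $i$ constraints, and local rules need that many in the worst case. A bound of the same order holds for the untrimmed solves along any closed-loop trajectory. The exponential dependence on $n_x$ is unavoidable for local rules, so full tables are suited to problems with few parameters. Our results are theoretical and assume exact solutions. The effect of solver tolerances and the running times on embedded hardware remain to be studied.

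\appendix

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We fold each coordinate of $x$ a total of $m$ times to create $2^{mn_x}$ special points. We then add $P$ constraints, each of which is needed somewhere in any connected set containing two of these points.

Write $n=n_x$ and $\gamma=3/2$. For $k\ge0$, define
\begin{align*}
b_k&=2^k-\gamma^k,&B_k&=b_1+\cdots+b_k,\\
\mu_k&=2^k+24b_k,&\pi_k&=\mu_k+6\gamma^k.
\end{align*}
Then $B_k=2^{k+1}-2\gamma^{k+1}+1$, and direct calculation gives
\begin{equation}\label{ids}
b_{k+1}-B_k=\gamma^{k+1}-1,\quad\gamma^{-2k}B_k\le2,\quad\mu_{k+1}=2\pi_k.
\end{equation}

The decision variables are $\xi$, $t$ and $u_{l,k}$ for $l\in\mathbb{N}_{[1,n]}$ and $k\in\mathbb{N}_{[0,m-1]}$. We put $u_{l,m}=x_l$ and $\theta_j=j/(2P)$. The cost is given by
\[
2J=\|x\|^2+\sum_{l=1}^n\sum_{k=0}^{m-1}(\gamma^{-k}u_{l,k}+\gamma^k\pi_k)^2+\xi^2+(t+1)^2,
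\]
and the constraints, with $l$ ranging over $\mathbb{N}_{[1,n]}$, are
\begin{subequations}
\begin{align}
\pm u_{l,k}-u_{l,k-1}&\le b_k,&&k\in\mathbb{N}_{[1,m]},\label{fold}\\
\pm u_{l,0}-\xi&\le0,\label{maxc}\\
2\theta_j\xi-t&\le\theta_j^2,&&j\in\mathbb{N}_{[1,P]}.\label{tang}
\end{align}
\end{subequations}
Let $z$ consist of the quantities $\gamma^{-k}u_{l,k}+\gamma^k\pi_k$, $\xi$ and $t+1$. Then the problem has the form \eqref{qp} with $W=I$, and every $x$ is feasible. We take $\mathcal{X}=[-B_m,B_m]^n$ and $R=2^{m+1}\sqrt n$. The rest of the proof has three parts.

\emph{1) The solution and its slopes.} For $x\in\mathcal{X}$, consider the feasible point
\begin{equation}\label{greedy}
\begin{gathered}
u_{l,k-1}=|u_{l,k}|-b_k,\qquad\xi=\max_l|u_{l,0}|,\\
t=\max_j(2\theta_j\xi-\theta_j^2).
\end{gathered}
\end{equation}
We determine all KKT multipliers at this point. Note that $-1/4\le t\le\xi$. Stationarity in $t$ says that the multipliers $\nu_j$ of \eqref{tang} sum to $t+1>0$. Stationarity in $\xi$ says that the multipliers of \eqref{maxc} sum to
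\[
\xi+2\sum\nolimits_j\nu_j\theta_j\in[0,2\xi+1].
\]
Both groups contain an active constraint, so both conditions can be met. Fix any admissible choice of these multipliers.

Now fix $l$ and drop it from the notation. Let $\phi_0$ be the multiplier of the plus constraint in \eqref{maxc} minus that of the minus constraint. It vanishes unless $|u_0|=\xi$, and hence
\[
|\phi_0|\le1+2|u_0|,\qquad\phi_0u_0\ge0.
\]
For $k\ge1$, let $\lambda_k$ and $\phi_k$ be the sum and the corresponding difference of the two multipliers in \eqref{fold}. Nonnegativity and complementarity mean that $|\phi_k|\le\lambda_k$, with $\phi_k=\lambda_k\,\mathrm{sgn}(u_k)$ if $u_k\ne0$. Stationarity in $u_k$ reads
\begin{equation}\label{rec}
\lambda_{k+1}=\pi_k+\gamma^{-2k}u_k+\phi_k,\qquad k\in\mathbb{N}_{[0,m-1]}.
\end{equation}

Let $o_k=\max\{|u_k|-B_k,0\}$ and $\alpha_k=2+\sum_{j=0}^{k-1}\gamma^{-2j}<4$. We show by induction that \eqref{rec} always gives $\lambda_{k+1}>0$, and that every admissible $\phi_k$ satisfies
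\begin{equation}\label{inv}
|\phi_k|\le\mu_k+\alpha_ko_k.
\end{equation}
The bound holds for $k=0$. If it holds for $k$, then \eqref{ids} gives
\begin{equation}\label{step}
|\gamma^{-2k}u_k+\phi_k|\le2+\mu_k+\alpha_{k+1}o_k.
\end{equation}
There are two cases.
\begin{itemize}
\item If $u_k\le0$, then $|u_k|\le b_{k+1}$ and $o_k\le\gamma^{k+1}-1$. The right-hand side of \eqref{step} is then less than $\pi_k$, so $0<\lambda_{k+1}<2\pi_k$.
\item If $u_k>0$, then $\phi_k\ge0$, and $o_k=o_{k+1}$ by \eqref{greedy}. Hence $0<\lambda_{k+1}\le2\pi_k+\alpha_{k+1}o_{k+1}$.
\end{itemize}
In both cases an admissible $\phi_{k+1}$ exists. Since $2\pi_k=\mu_{k+1}$, every such choice satisfies \eqref{inv}.

Thus multipliers exist and \eqref{greedy} is the solution. Moreover, \emph{every} multiplier vector has $\lambda_k>0$ for all $l$ and $k$. As $o_m=0$, every slope satisfies
\[
|g_l|=|x_l+\phi_m|\le2^{m+1}+\mu_m\le27\cdot2^m.
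\]
We may therefore take $\Lambda=27\cdot2^m\sqrt n$ and $\rho=\sqrt{54n}\,2^m$.

\emph{2) The separation.} Let $v\in\mathcal{V}$ be arbitrary. Call a constraint \emph{near} if its distance from $v$ is below $1/(6P^2)$.

In the coordinates $(x,z)$, a row of \eqref{fold} at level $k$ has norm at most $\frac54\gamma^k$. If it is near, its slack is below $\gamma^k/4$. Suppose that, for the same $l$, both constraints are near at each of two levels $k>k'\ge1$. Adding the two slacks at level $k$ gives $|u_{k-1}|>b_k-\gamma^k/4$. Feasibility gives $|u_{j-1}|\ge|u_j|-b_j$ for every $j$, and so
\[
|u_{k'}|>b_k-B_{k-1}-\gamma^k/4=\tfrac34\gamma^k-1\ge\gamma^k/12.
\]
Subtracting the two slacks at level $k'$ gives $|u_{k'}|<\gamma^{k'}/8\le\gamma^k/12$, which is a contradiction. Hence at most $m+1$ constraints of \eqref{fold} are near for each $l$.

A row of \eqref{tang} has norm at most $\sqrt2$. If it is near, its slack is below $1/(4P^2)$. This slack is $f(\theta_j)$, where $f(\theta)=\theta^2-2\xi\theta+t$. If three such constraints were near, with $\theta<\theta'<\theta''$, then
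\[
f(\theta')\le\max\{f(\theta),f(\theta'')\}-(\theta'-\theta)(\theta''-\theta')<0,
\]
contrary to feasibility.

Counting all $2n$ constraints of \eqref{maxc}, at most $n(m+1)+2n+2=i$ constraints are near. Thus $\sigma_i\ge1/(6P^2)$. Part (a) follows from $6\sqrt{54}<45$.

\emph{3) The count.} For each sign array $\varepsilon\in\{-1,1\}^{n\times m}$, set
\[
u_{l,0}=0,\qquad u_{l,k}=\varepsilon_{l,k}(b_k+u_{l,k-1}),\qquad x^\varepsilon_l=u_{l,m}.
\]
By induction and \eqref{ids}, $|u_{l,k}|\le B_k$ and $b_k+u_{l,k-1}>0$. Hence $x^\varepsilon\in\mathcal{X}$, and these values agree with the solution \eqref{greedy} at $x^\varepsilon$. That solution has $\xi=0$ and $\mathrm{sgn}(u_{l,k})=\varepsilon_{l,k}$ for $k\ge1$. In particular, the $2^{mn}$ points $x^\varepsilon$ are distinct, and exactly one constraint of each pair in \eqref{fold} is active at each of them.

The multipliers of an exact trimmed problem, padded with zeros, are multipliers of the full problem. Since every $\lambda_k$ is positive, an exact set at $x^\varepsilon$ contains all $mn$ active constraints of \eqref{fold}. If its size is at most $i+p=mn+P/2$, it omits at least $P/2$ constraints of \eqref{tang}. It also contains both members of at most $P/2$ pairs in \eqref{fold}, so it is exact at no more than $2^{P/2}$ of the points $x^\varepsilon$. This proves (c).

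Finally, let a connected subset of $\mathcal{X}$ contain two different points $x^\varepsilon$. The functions in \eqref{greedy} are continuous in $x$, and some $u_{l,k}$ with $k\ge1$ takes both signs on the set. It therefore vanishes at some point of the set. At that point $u_{l,k-1}=-b_k$, and
\[
\xi\ge|u_{l,0}|\ge b_k-B_{k-1}\ge1/2.
\]
Hence $\xi$ takes every value in $[0,1/2]$ on the set, including each $\theta_j$. Where $\xi=\theta_j$, constraint $j$ is the only active one in \eqref{tang}. Its multiplier must equal $t+1>0$, so it is not redundant there.

Consequently, each of the $qP$ sets that a local rule assigns to the constraints \eqref{tang} contains at most one point $x^\varepsilon$. Each such point must lie in at least $P/2$ of these sets. Thus $qP\ge2^{mn}P/2$, which together with (a) proves (b).

\subsection{Proof of Theorem \ref{thm:mpc}}\label{app:mpc}

Exactness and the bound on the number of constraints follow from Theorem \ref{thm:safe}.

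(a) At a miss, the selected certificate is not valid. By Remark \ref{rem:select}, no certificate in the library is valid. Let $(x,g)$ belong to a miss and $(\widehat x,\widehat g)$ to an earlier one. Then \eqref{suff} fails, so
\begin{equation}\label{packing}
(g-\widehat g)^T(x-\widehat x)\ge s_i^2/2.
\end{equation}
By Lemma \ref{lem:label}, the labels of the misses lie in $\mathcal{B}(0,\rho)$ and are at least $s_i/\sqrt2$ apart. The open balls of radius $s_i/(2\sqrt2)$ around them are disjoint. Comparing volumes, their number is at most
\begin{equation}\label{packcount}
(1+2\sqrt2\,\rho/s_i)^{n_x},
\end{equation}
which proves (a). This count uses only \eqref{packing}, $\|x\|\le R$ and $\|g\|\le\Lambda$.

(b) Cut $[-R_0,R_0]$ at the points $\pm R_0(1-2^{-k})$, $k\in\mathbb{N}_{[0,K]}$. This gives $2K+2$ intervals, and their products cover $\mathcal{X}$ by $(2K+2)^{n_x}$ boxes. Fix one box, with side lengths $\ell_l$ and center coordinates $c_l$. Let $g$ be a basic slope at a point $x$ of this box.

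We claim that $\ell_l|g_l|\le\overline J$ for every $l$. If side $l$ is one of the two end intervals, then $\ell_l=R_02^{-K}\le\overline J/\Lambda$ and the claim follows. Otherwise $x$ can move by $\ell_l$ in either direction along coordinate $l$ without leaving $\mathcal{X}$. The claim then follows from \eqref{growth} and $0\le J^*\le\overline J$.

Set $x'_l=(x_l-c_l)/\ell_l$ and $g'_l=\ell_lg_l$. This substitution preserves the left-hand side of \eqref{packing} for misses in the box. It gives $\|x'\|\le\sqrt{n_x}/2$ and $\|g'\|\le\sqrt{n_x}\,\overline J$. Hence \eqref{packcount} bounds the number of misses in the box, with $\rho^2$ replaced by $n_x\overline J/2$. Summing over the boxes proves (b).

(c) The pair $(0,0)$ satisfies \eqref{kkt} with $\lambda=0$. For the stated $k$, a basic slope $g$ at $x_k$ satisfies $g^Tx_k\le\Lambda c\|x_0\|\beta^k<s_i^2/2$. By \eqref{suff}, the initial certificate is valid at $x_k$. By Remark \ref{rem:select}, so is the selected one.

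\end{document}
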